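\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\ham}{\mathrm{ham}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\MM}{\mathrm{MM}}

\begin{document}

\title{Deterministic approximate all-pairs Hamming distances in quadratic
time below dimension $n^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Kowaluk, Lingas and Persson gave a Monte Carlo algorithm that approximates
all Hamming distances between $n$ points in $\{0,1\}^d$ within any fixed
factor $1+\delta$ in $\tilde O(nd+n^2)$ time. We show that randomness is
unnecessary when $d\le n^{2/3-\zeta}$ for a constant $\zeta>0$. In this
range, we solve the problem deterministically in optimal $O(n^2)$ time on
the word RAM. More generally, for $d\le n$ and fixed $\delta,\eta>0$, our
deterministic algorithm runs in $O(n^2+n^{\eta}(n^2d)^{\omega/3})$ time,
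where $\omega\le 9/4$ is the matrix multiplication exponent. For $d=n^a$
and every fixed $a\in(1/2,1)$, this is polynomially faster than the best
known bound for exact rectangular matrix multiplication, which to our
knowledge was the fastest deterministic method. For arbitrary $d$ and
$\delta$, we also give a Monte Carlo word RAM algorithm running in
$O((nd+n^2)/\delta^2)$ time. Both results carry over to approximate 0-1
matrix multiplication.
\end{abstract}

\section{Introduction}

Computing the Hamming distances between all pairs of $n$ points in
$\{0,1\}^d$ is equivalent to multiplying an $n\times d$ 0-1 matrix by a
$d\times n$ one. Arslan \cite{A18} gave the reduction to matrix
multiplication, and Kowaluk, Lingas and Persson \cite{KLP25} gave the
converse. The bounds for such products have recently improved. The exponent
$\omega$ of square matrix multiplication is at most $9/4$ \cite{O26}. For
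$d=n^a$, the rectangular product takes $n^{2+o(1)}$ time if $a\le 1/2$,
and $n^{1+a+1/(4a)+o(1)}$ time if $a\ge 1/2$ \cite{ABZ26,L26,U26}.

Approximate distances can be found faster with the help of randomness. The
main algorithm of \cite{KLP25} (Theorem 2 there) takes 0-1 matrices of sizes
$p\times q$ and $q\times r$. With high probability, it approximates the
distance between every row of the first and every column of the second
within $1+\delta$, in time
\begin{equation}\label{eq:old}
O\big((\log N/\delta^2)(N\log_{1+\delta}q+pr\log\log_{1+\delta}q)\big),
\qquad N=pq+qr.
\end{equation}
It uses the random parities of Kushilevitz, Ostrovsky and Rabani
\cite{KOR00}. Indyk and Silwal \cite{IS22} construct an approximate
Euclidean distance matrix, and hence an approximate Hamming one, in
$O(\delta^{-2}n^2\log^2(\delta^{-1}\log n))$ time, apart from the terms
depending on $d$. When $\delta$ is small, it is better to follow a random
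projection \cite{JL84} by a fast rectangular product. For $d\le n$ and
$\delta\ge n^{-1/4}$, this takes $n^{2+o(1)}$ time.

All these approximation algorithms can err, and it is not clear how to check
their output without computing the exact distances. Derandomized dimension
reduction \cite{EIO02}, applied to all difference vectors, takes
$\Omega(n^2d)$ time. Subquadratic deterministic algorithms are known for some
problems with a small output. Karppa {\em et al.} \cite{KKKO20} find
outlier correlations under a promise on the remaining pairs. Alman, Chan and
Williams \cite{ACW20} find approximate nearest neighbors when $d$ is a
sufficiently small power of $n$. For approximating all the distances within
$1+\delta$, we know of no earlier deterministic algorithm that is
polynomially faster than the exact matrix product.

\subsection{Our contributions}

All our time bounds are for the word RAM with words of logarithmic length.
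Our main result (Theorem \ref{theo:det}) is a deterministic algorithm for
approximate all-pairs Hamming distances. For every constant $\eta>0$ there is
a constant $c>0$ such that, for $d\le n$ and $\delta\ge n^{-c}$, it runs in
time
$$O\big(n^2\min\{\delta^{-2},\log^{O(1)}n\}+n^{\eta}(n^2d)^{\omega/3}\big).$$
For fixed $\delta,\zeta>0$ and $d\le n^{2/3-\zeta}$, this is $O(n^2)$, that
is, constant time per output value. In this range, we thus remove both the
randomness and the logarithmic factors from (\ref{eq:old}).

For $d=n^a$, our exponent is at most $\max\{2,3(2+a)/4+\eta\}$. The best
known exponent $1+a+1/(4a)$ for the exact product exceeds $2$ by
$(2a-1)^2/(4a)$, and it exceeds $3(2+a)/4$ by $(1-a)^2/(4a)$. Hence, the
improvement is polynomial for every $a\in(1/2,1)$. For $d\ge n$, we obtain
no deterministic improvement.

Our second result (Theorem \ref{theo:rand}) is randomized and has no
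restriction on the dimensions. It replaces (\ref{eq:old}) by
$O((N+pr)/\delta^2)$. For fixed $\delta$, this is linear in the number of
input and output entries. Both results speed up the approximate 0-1 matrix
multiplication of \cite{KLP25}, and the first one also derandomizes it, in the
respective ranges of parameters. Table \ref{tab} compares the bounds.

\begin{table}[t]
\begin{center}
\footnotesize
\begin{tabular}{||c|c|c|c||}\hline\hline
dimension & time complexity & determ. & reference\\ \hline\hline
any & $O(\log(nd)(nd\log d+n^2\log\log d))$ & no & \cite{KLP25}\\ \hline
any & $O(n^2(\log\log n)^2)$ + terms in $d$ & no & \cite{IS22}\\ \hline
any & $O(nd+n^2)$ & no & Theorem \ref{theo:rand}\\ \hline\hline
$d\le n^{1/2}$ & $n^{2+o(1)}$ & yes & \cite{A18,U26}\\ \hline
$d\le n^{2/3-\zeta}$ & $O(n^2)$ & yes & Theorem \ref{theo:det}\\ \hline
$d=n^a$, $\frac12\le a\le1$ & $n^{1+a+1/(4a)+o(1)}$ & yes &
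\cite{A18,U26}\\ \hline
$d=n^a$, $\frac23\le a\le1$ & $O(n^{3(2+a)/4+\eta})$ & yes &
Theorem \ref{theo:det}\\ \hline\hline
\end{tabular}
\end{center}
\caption{Time to approximate all Hamming distances between $n$ points in
$\{0,1\}^d$ within $1+\delta$, for fixed $\delta,\zeta,\eta>0$.}
\label{tab}
\end{table}

\subsection{Techniques}

The main difficulty is to certify that a sample of the coordinates preserves
distances that we do not know. We split the coordinates into blocks of length
$w$ and the points into groups of size $g$. For two groups, we add up the
squared sampling errors over all blocks and all $g^2$ pairs of points. The
terms are nonnegative, so a small sum certifies all these pairs at once. For a
typical sample, the sum is small as soon as $w$ is somewhat larger than
$g^2$. The sums for all pairs of groups form the product of an
$(n/g)\times dw$ matrix and a $dw\times(n/g)$ matrix.

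The three dimensions of this product still multiply to about $n^2d$, but its
shape is now ours to choose. With $g=(n/d)^{1/3}$ it is nearly square, and it
costs about $(n^2d)^{\omega/3}$. Products of the same form also let us find a
sample that is certified for most pairs of groups. A constant number of
samples then covers all of them, and we recurse on each sample.

Adding up polynomial expansions of points in groups and then multiplying
matrices is an idea of Valiant \cite{V15}, developed further in
\cite{ACW20,KKK18,KKKO20}. Karppa, Kaski and Kohonen \cite{KKK18} obtain their
exponent $2\omega/3$ for the light bulb problem by making such a product
square. What we add is its use to select and certify a dimension reduction
for an arbitrary input. The search for a sample is a binary search in a space
of limited independence, as in \cite{L93}. To pass from additive to relative
error, we combine the parities of \cite{KOR00} with lossless expanders, whose
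use for sketching sparse vectors is known from \cite{BGIKS08}. Finally, the
triangle inequality lets us find the scale of each distance with a constant
amortized number of probes.

\subsection{Paper organization}

Section 2 fixes the notation and states the known results that we use.
Section 3 reduces the problem to estimating distances at a given scale and
derives the randomized algorithm. Section 4 develops certified sampling, and
Section 5 builds the deterministic algorithm on it. Section 6 treats 0-1
matrix multiplication and two other consequences. Section 7 discusses what
remains open.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. The Hamming distance
of $x,y\in\{0,1\}^D$ is $\ham(x,y)$, and their {\em relative distance} is
$\rel(x,y)=\ham(x,y)/D$. The restriction of $x$ to a set $S$ of coordinates
is $x|_S$. The set $S$ is {\em $\epsilon$-accurate} for $x,y$ if
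$|\rel(x|_S,y|_S)-\rel(x,y)|\le\epsilon$. As in \cite{KLP25}, a
{\em $\delta$-approximation} of $h$ is a number in
$[h/(1+\delta),(1+\delta)h]$. Throughout, $\delta\in(0,\frac12)$, and we may
assume that $1/\delta$ is a power of two.

We use the word RAM with words of $\Theta(\log N)$ bits, where $N$ is the
number of input entries. The Hamming distance of two $k$-bit vectors packed
into words takes $O(1+k/\log N)$ time to compute, using exclusive or and a
table of size $O(\sqrt N)$. {\em With high probability} (w.h.p.) means with
probability at least $1-N^{-C}$ for any prescribed constant $C$. In
Sections 4 and 5, we assume that $n$ exceeds a sufficiently large constant.

Let $\MM(m,E)$ be the time to multiply an $m\times E$ matrix by an
$E\times m$ matrix, both with $O(\log N)$-bit integer entries. The algorithms
in the following three facts are deterministic.

\begin{fact}\label{fact:square}
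For every constant $\kappa>0$ and $m\le N$, we have
$\MM(m,m)=O(m^{\omega+\kappa})$ (see \cite[Chapter 15]{BCS97}). Moreover,
$2\le\omega<2.38$ \cite{CW90}, and in fact $\omega\le 9/4$ \cite{O26}.
\end{fact}

Here, $\omega$ is the same over the rationals as over the complex numbers, and
the recursive use of a fixed rational bilinear algorithm keeps all numbers
$O(\log N)$ bits long. Our bounds in terms of $\omega$ need only
$\omega<2.38$. The value $9/4$ gives the numerical exponents, including $2/3$.

\begin{fact}\label{fact:thin}
(Coppersmith \cite{C82}; see Lemma 2.3 and Appendix A in \cite{W14}.)
There is an integer constant $c_0\ge1$ such that
$\MM(m,E)=O(m^2\log^{c_0}N)$ whenever $E\le m^{0.1}$ and $m\le N$.
\end{fact}

The statement in \cite{W14} is over finite fields. The integer version follows
by Chinese remaindering.

\begin{fact}\label{fact:guv}
(Guruswami, Umans and Vadhan \cite{GUV09}.)
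Fix $\alpha\in(0,1)$. For all integers $2\le T\le d$ and all
$\vartheta\in(0,1)$, there is a map $\Gamma:[d]\times[\Delta]\to[M_0]$ with
$$\Delta=O\big((\log^2d/\vartheta)^{1+1/\alpha}\big),\qquad
M_0\le\Delta^2T^{1+\alpha},$$
such that $|\Gamma(Z\times[\Delta])|\ge(1-\vartheta)\Delta|Z|$ for every
$Z\subseteq[d]$ of size at most $T$. A value of $\Gamma$ can be computed in
time polynomial in $\log d$ and $\log\Delta$.
\end{fact}

\section{All-pairs Hamming distances via estimators at one scale}

Let $x_1,\dots,x_n\in\{0,1\}^d$ and $h_{ij}=\ham(x_i,x_j)$. By padding with
zeros, we assume that $d\ge2$ is a power of two. The {\em scales} are the
numbers $T=2,4,\dots,d$. A {\em $(T,\theta)$-estimator} is a data structure
that, given $i,j$ with $h_{ij}\le T$, returns an integer within $\theta T$ of
$h_{ij}$. Nothing is required when $h_{ij}>T$.

Suppose that we have a $(T,\delta/16)$-estimator for every scale. The first
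procedure below turns an upper bound on a distance into an approximation. The
second one supplies the upper bounds.

\bigskip
\noindent{\bf procedure} $REFINE(i,j,U)$\par
\noindent{\em Input}: Indices $i,j$ and an integer $U\ge h_{ij}\ge1$.\par
\noindent{\em Output}: A $\delta$-approximation of $h_{ij}$.
\begin{enumerate}
\item Let $T$ be the least scale with $T\ge\min\{U,d\}$.
\item Let $\tilde h$ be the answer of the estimator of scale $T$ for $i,j$.
\item If $T>2$ and $\tilde h\le T/4$, then halve $T$ and go to Step 2.
Otherwise, return $\tilde h$.
\end{enumerate}

\noindent{\bf procedure} $ALLPAIRS(p)$\par
\noindent{\em Input}: Distinct points $x_1,\dots,x_n$ with their estimators,
and $p\in[n]$.\par
\noindent{\em Output}: A $\delta$-approximation $W_{ij}$ of $h_{ij}$ for all
$j<i$ with $j\le p$.\par
\smallskip
\noindent For $i=2,\dots,n$, perform the following steps.
\begin{enumerate}
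\item Set $W_{i1}$ to $REFINE(i,1,d)$ and $\pi$ to $1$.
\item For $j=2,\dots,\min\{p,i-1\}$, set $W_{ij}$ to
$REFINE(i,j,2(W_{i\pi}+W_{j\pi}))$, and if $W_{ij}<W_{i\pi}$, then set $\pi$
to $j$.
\end{enumerate}

\begin{lemma}\label{lem:search}
Given $p\in[n]$ and a $(T,\delta/16)$-estimator for every scale $T$, one can
compute $\delta$-approximations of $h_{ij}$ for all $i\in[n]$ and $j\in[p]$
with $O(n(p+\log d))$ queries and $O(n(p+d))$ additional time.
\end{lemma}
\begin{proof}
Find the repeated points by radix sort and keep only their first occurrences.
The estimates for the removed points can be copied at the end. So assume that
the points are distinct, and run $ALLPAIRS(p)$. Step 1 of $REFINE$ takes
constant time with a table of size $d$.

In $REFINE$, the inequality $h_{ij}\le T$ is invariant, since
$\tilde h\le T/4$ implies $h_{ij}\le T/4+T/32\le T/2$. On return, either $T=2$
or $\tilde h>T/4$. In both cases $h_{ij}\ge T/8$, so
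$|\tilde h-h_{ij}|\le\delta h_{ij}/2$. Hence, $\tilde h$ is a
$\delta$-approximation, and in particular it lies in $[h_{ij}/2,2h_{ij}]$. The
scale starts at most at $2U$ and stays at least $h_{ij}$, so the call makes at
most $2+\log(U/h_{ij})$ queries.

Consider Step 2 of $ALLPAIRS$. Since $\pi<j<i$, the value $W_{j\pi}$ is
available. By induction and the triangle inequality,
$U=2(W_{i\pi}+W_{j\pi})\ge h_{ij}$, so the call is valid. Let $\rho$ be the
value of $W_{i\pi}$ before $j$ is processed, and let
$\rho'=\min\{\rho,W_{ij}\}$ be its value afterwards. We have
$W_{j\pi}\le2(h_{ij}+h_{i\pi})\le2h_{ij}+4\rho$, and therefore
$$U/h_{ij}\le4+10\rho/h_{ij}\le4+20\rho/W_{ij}\le24\rho/\rho'.$$
Thus, the call makes $O(1)+\log(\rho/\rho')$ queries. For fixed $i$, these
logarithms telescope to at most $\log(2d)$. Step 1 adds $O(\log d)$ queries.
\qed
\end{proof}

Both our estimators use parities of coordinates. For an integer
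$\Lambda\ge1$, let
$$\psi_\Lambda(\mu)=\frac{1-(1-2\mu)^\Lambda}2.$$
The derivative $\Lambda(1-2\mu)^{\Lambda-1}$ has absolute value at most
$\Lambda$ on $[0,1]$. By Bernoulli's inequality, it is at least $\Lambda/2$ on
$[0,1/(4\Lambda)]$.

\begin{lemma}\label{lem:parity}
\begin{enumerate}
\item Let $\rel(x,y)=\mu$, and let $u_1,\dots,u_\Lambda$ be uniformly
distributed coordinates. If they are independent, then
$x_{u_1}\oplus\dots\oplus x_{u_\Lambda}$ and
$y_{u_1}\oplus\dots\oplus y_{u_\Lambda}$ differ with probability
$\psi_\Lambda(\mu)$. If they are $s$-wise independent, then this probability
is within $(2\Lambda\mu)^s$ of $\psi_\Lambda(\mu)$.
\item Let $0<\Lambda\sigma\le1/4$, and let $T,1/\sigma,1/\epsilon\le N^{O(1)}$.
Suppose that $\nu$ is within $\epsilon$ of $\psi_\Lambda(\sigma h/T)$ for an
unknown integer $h\in[0,T]$. From $\nu$, one can compute in $\log^{O(1)}N$
time an integer within $6\epsilon T/(\Lambda\sigma)$ of $h$.
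\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y$ count the indices $\ell$ with $x_{u_\ell}\ne y_{u_\ell}$. The parities
differ with probability $(1-\mathbb E(-1)^Y)/2$, which is $\psi_\Lambda(\mu)$
under independence. Taylor's theorem for $(1-z)^Y$ around $0$, evaluated at
$z=2$, gives
$$\Big|(-1)^Y-\sum_{\ell<s}\binom Y\ell(-2)^\ell\Big|\le2^s\binom Ys.$$
For $\ell\le s$, we have $\mathbb E\binom Y\ell=\binom\Lambda\ell\mu^\ell$
under both full and $s$-wise independence. So the two values of
$\mathbb E(-1)^Y$ differ by at most $2(2\Lambda\mu)^s$. This proves the first
part.

For the second part, the values $\psi_\Lambda(\sigma j/T)$, $j=0,\dots,T$,
increase in steps of at least $\Lambda\sigma/(2T)$. By repeated squaring with
$O(\log N)$ bits of precision, we can evaluate each of them with an error
below both $\epsilon/2$ and $\Lambda\sigma/(4T)$. The evaluated values are then
increasing, and binary search finds the index $\tilde h$ of the one closest
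to $\nu$. We get $|\psi_\Lambda(\sigma\tilde h/T)-\nu|\le2\epsilon$, and hence
$|\tilde h-h|\,\Lambda\sigma/(2T)\le3\epsilon$.
\qed
\end{proof}

\begin{theorem}\label{theo:rand}
Let $A$ be a $p\times q$ and $B$ a $q\times r$ 0-1 matrix, and let $N=pq+qr$.
For every $\delta\in(0,\frac12)$, a randomized algorithm running in
$O((N+pr)/\delta^2)$ time computes w.h.p. $\delta$-approximations of the
Hamming distances between all rows of $A$ and all columns of $B$.
\end{theorem}
\begin{proof}
By symmetry, let $p\le r$. Let $b=\lceil\log N\rceil$. The exact distances can
be computed from packed vectors in $O(N+pr\lceil q/b\rceil)$ time. This
suffices if $p\le b$ or $q\le b/\delta^2$, so assume that neither holds. Our
$n=p+r$ points are the rows of $A$ followed by the columns of $B$, and $d$ is
$q$ rounded up to a power of two. Append further zeros to make the length $4d$.

For a scale $T$, let $\Lambda=d/T$ and $\sigma=T/(4d)$. Then
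$\Lambda\sigma=1/4$, and the relative distances are $\sigma h_{ij}/T$. Draw
$k=\Theta(b/\delta^2)$ independent lists of $\Lambda$ independent uniform
coordinates. The {\em sketch} of a point consists of its $k$ parities over
these lists. Let $\epsilon=\delta/384$. By Lemma \ref{lem:parity}(1),
Hoeffding's inequality and a union bound, w.h.p. for all $i,j,T$, the relative
distance of the two sketches is within $\epsilon$ of
$\psi_\Lambda(\sigma h_{ij}/T)$. Tabulate the output of
Lemma \ref{lem:parity}(2) for the $k+1$ possible relative distances. This
yields a $(T,\delta/16)$-estimator with query time $O(\delta^{-2})$. All tables
together take $\delta^{-2}\log^{O(1)}N$ time.

To compute the sketches, pack the $n$ bits of each coordinate into $O(n/b)$
words. One parity is then found for all points in $O(\Lambda n/b)$ time. The
total over all scales is $O(\sum_Tk(d/T)n/b)=O(N/\delta^2)$. To pack the results
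by points, recall that a $b\times b$ bit matrix can be transposed in
$O(b\log b)$ time by recursive block swaps. Since $b<q$, all transpositions take
$O(\delta^{-2}n\log b\log d)=O(N/\delta^2)$ time. Finally,
Lemma \ref{lem:search} makes $O(pr+N)$ queries.
\qed
\end{proof}

\section{Deterministic dimension reduction via certified sampling}

In this section, $x_1,\dots,x_n\in\{0,1\}^D$, where $D\le n$ is a power of two.
Fix a constant integer $t\ge1$. The other parameters are powers of two $k$ and
$L\ge2$ with $w=kL\le D$, an integer $g\in[n]$, and rationals $F\ge2$ and
$\epsilon>0$ of $O(\log n)$ bits. We require that
\begin{equation}\label{eq:cond}
(k\epsilon^2/t^2)^t\ge Fg^2.
\end{equation}

Split $[n]$ into $m=\lceil n/g\rceil$ {\em groups} of at most $g$ consecutive
indices. Split the coordinates into $D/w$ {\em blocks} of size $w$, and each
block into $k$ {\em cells} of size $L$. Let $\Omega$ be the set of the
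$w^{2t}$ polynomials of degree less than $2t$ over $GF(w)$, and fix distinct
$\xi_1,\dots,\xi_k\in GF(w)$. A polynomial $f\in\Omega$ defines a {\em sample}
$S_f$ of $D/L$ coordinates. From the $\ell$-th cell of every block, $S_f$ takes
the coordinate whose position in the cell is given by the last $\log L$ bits of
$f(\xi_\ell)$. For a uniformly random $f$, the $k$ positions are uniform and
$2t$-wise independent.

For a block $\beta$ and groups $I,J$, define
\begin{align*}
e^f_\beta(i,j)&=\rel(x_i|_{S_f\cap\beta},x_j|_{S_f\cap\beta})
-\rel(x_i|_\beta,x_j|_\beta),\\
\Phi^f_{IJ}&=\frac wD\sum_\beta\sum_{i\in I}\sum_{j\in J}e^f_\beta(i,j)^{2t}.
\end{align*}

We shall factor the $m\times m$ matrix $\Phi^f$. Let $\chi_{iu}$ be $1$ if the
$u$-th coordinate of $x_i$ is $0$, and $-1$ otherwise. Let $z^f_u$ be $L-1$ if
$u\in S_f$, and $-1$ otherwise. There are $E=Dw^{2t-1}$ tuples
$\tau=(u_1,\dots,u_{2t})$ of coordinates from a common block. Define an
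$m\times E$ matrix $X$ and a diagonal $E\times E$ matrix $Z^f$ by
$$X_{I\tau}=\sum_{i\in I}\chi_{iu_1}\cdots\chi_{iu_{2t}},\qquad
Z^f_{\tau\tau}=z^f_{u_1}\cdots z^f_{u_{2t}}.$$

\begin{lemma}\label{lem:phi}
For all groups $I,J$ and all $f\in\Omega$, the following hold.
\begin{enumerate}
\item If $\Phi^f_{IJ}\le\epsilon^{2t}$, then $S_f$ is $\epsilon$-accurate for
$x_i,x_j$ whenever $i\in I$ and $j\in J$.
\item The average of $\Phi^{f'}_{IJ}$ over $f'\in\Omega$ is at most
$\epsilon^{2t}/F$.
\item $\Phi^f=\frac{w}{D(2w)^{2t}}\,XZ^fX^\top$.
\end{enumerate}
\end{lemma}
\begin{proof}
The difference $\rel(x_i|_{S_f},x_j|_{S_f})-\rel(x_i,x_j)$ is the average of
$e^f_\beta(i,j)$ over the blocks. By convexity, its $2t$-th power is at most
$\frac wD\sum_\beta e^f_\beta(i,j)^{2t}\le\Phi^f_{IJ}$. This gives the first
part.

Fix $i,j,\beta$, and let $f$ be uniformly random. Write
$e^f_\beta(i,j)=\frac1k\sum_{\ell=1}^kY_\ell$, where $Y_\ell$ is the indicator
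that $x_i,x_j$ differ at the coordinate sampled from the $\ell$-th cell, minus
their relative distance on that cell. The variables $Y_\ell$ are $2t$-wise
independent, have mean zero and satisfy $|Y_\ell|\le1$. In the expansion of
$\mathbb E(\sum_\ell Y_\ell)^{2t}$, a term vanishes if some index occurs exactly
once. Every other term has at most $t$ distinct indices, so there are at most
$k^tt^{2t}$ such terms. Hence, $\mathbb E\,e^f_\beta(i,j)^{2t}\le(t^2/k)^t$. By
(\ref{eq:cond}), $\mathbb E\,\Phi^f_{IJ}\le g^2(t^2/k)^t\le\epsilon^{2t}/F$.

Finally, $\sum_{u\in\beta}z^f_u=0$, and so
$$e^f_\beta(i,j)=\frac1w\sum_{u\in\beta}z^f_u\,\frac{1-\chi_{iu}\chi_{ju}}2
=-\frac1{2w}\sum_{u\in\beta}z^f_u\chi_{iu}\chi_{ju}.$$
Expanding the $2t$-th power and summing over $\beta,i,j$ gives the third part.
\qed
\end{proof}

\noindent{\bf procedure} $CERTIFY$\par
\noindent{\em Input}: The points $x_1,\dots,x_n$ and parameters
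$t,k,L,g,F,\epsilon$ as above.\par
\noindent{\em Output}: A list of samples, and a table assigning to each pair
$(I,J)$ of groups a listed sample that is $\epsilon$-accurate for all pairs of
points indexed by $I\times J$.
\begin{enumerate}
\item Compute $X$, and let $P$ be the set of all ordered pairs of groups.
\item While $P$ is nonempty, perform the following {\em round}.
\begin{enumerate}
\item Set $H$ to $\Omega$. While $|H|>1$, split $H$ into two equal halves, and
replace $H$ by a half $H'$ that minimizes
$\sum_{f\in H'}\sum_{(I,J)\in P}\Phi^f_{IJ}$.
\item Let $H=\{f\}$. Append $S_f$ to the list and compute $\Phi^f$.
\item Assign $S_f$ to each $(I,J)\in P$ with $\Phi^f_{IJ}\le\epsilon^{2t}$, and
remove these pairs from $P$.
\end{enumerate}
\end{enumerate}

\begin{lemma}\label{lem:certify}
$CERTIFY$ is correct. It lists $R\le1+2\log n/\log F$ samples and runs in time
$O(nE+R(w^{4t}+\MM(m,E)\log n))$.
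\end{lemma}
\begin{proof}
The assignments are correct by Lemma \ref{lem:phi}(1). In Step 2(a), the
average of $\sum_{(I,J)\in P}\Phi^f_{IJ}$ over $f\in H$ never increases. By
Lemma \ref{lem:phi}(2), this sum is at most $|P|\epsilon^{2t}/F$ for the final
$f$. Its terms are nonnegative, so at most $|P|/F$ pairs survive the round. As
$|P|\le n^2$ initially, the bound on $R$ follows.

Computing $X$ takes $O(nE)$ time. The positions selected by all $f\in\Omega$
can be tabulated in $O(w^{4t})$ time, including the construction of $GF(w)$ by
exhaustive search. The entry $Z^f_{\tau\tau}$ depends on the positions of
$\tau$ within its block, but not on the block. Hence, $\sum_{f\in H'}Z^f$ is
specified by $w^{2t}$ numbers, which take $O(|H'|w^{2t})$ time to compute. Over
one round, this adds up to $O(w^{4t})$. By Lemma \ref{lem:phi}(3), the matrix
$\sum_{f\in H'}\Phi^f$ is then obtained by multiplying $X\sum_{f\in H'}Z^f$ by
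$X^\top$. A round needs $O(\log n)$ such products. Since $t$ is constant, all
integers have $O(\log n)$ bits.
\qed
\end{proof}

We apply $CERTIFY$ in two ways. The first uses $t=1$ and groups of polynomial
size, and it brings the dimension down to a small power of $n$.

\begin{lemma}\label{lem:long}
For all constants $\gamma,\eta\in(0,1)$, there is a constant $c_1>0$ for which
the following can be computed deterministically in time
$O(n^{2-c_1}+n^\eta(n^2D)^{\omega/3})$:
\begin{enumerate}
\item a constant number of sets of coordinates, whose sizes are powers of two
not exceeding $n^\gamma$;
\item a data structure that, given $i,j$, names in $O(1)$ time one of these sets
that is $n^{-c_1}$-accurate for $x_i,x_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa=\min\{\gamma/100,\eta/10\}$ and $c_1=\kappa/4$. Let $L$ be the power
of four in $[n^\kappa,4n^\kappa)$. We build a tree of coordinate sets with root
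$[D]$. A set of size at most $n^\gamma$ is a leaf. For a set of size
$D'>n^\gamma$, let $g$ be the largest power of two with
$$g\le\min\{(D')^{2/5},(n/D')^{1/3}\}.$$
Run $CERTIFY$ on the restrictions of all $n$ points to this set, with
$$t=1,\qquad k=g^2L^2,\qquad F=L,\qquad\epsilon=L^{-1/2}.$$
The listed samples become the children of the set. Condition (\ref{eq:cond})
holds with equality. Also, $w=g^2L^3\le64n^{3\kappa}(D')^{4/5}\le D'$, because
$(D')^{1/5}>n^{20\kappa}$.

The tree has depth at most $\lceil1/\kappa\rceil$, and each node has at most
$1+2/\kappa$ children. So it has constant size. Given $i,j$, we follow the tables
from the root to a leaf. The errors along the path add up to at most
$\lceil1/\kappa\rceil n^{-\kappa/2}\le n^{-c_1}$.

It remains to bound the time at one node. Let $E_0=D'g^2$, so that $E=E_0L^3$.
As $g^3\le n/D'$, we have $E_0\le n/g\le m$. Cutting the matrices into
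$E_0\times E_0$ pieces and using Fact \ref{fact:square}, we obtain
$$\MM(m,E)=O(L^3m^2E_0^{\omega-2+\kappa})
=O\big(n^{2+4\kappa}(D')^{\omega-2}g^{2\omega-6}\big).$$
If $g>(n/D')^{1/3}/2$, this is $O(n^{4\kappa}(n^2D')^{\omega/3})$. Otherwise,
$g>(D')^{2/5}/2$, and the bound becomes
$O(n^{2+4\kappa}(D')^{1.8\omega-4.4})$. This is $O(n^{2-6\kappa})$, since
$1.8\omega-4.4<-0.1$ and $D'>n^{100\kappa}$.

Next, $g^{5/2}\le D'$ and $g^3\le n/D'$ give $g\le n^{2/11}$. Thus,
$w^4=O(n^{16/11+12\kappa})=O(n^{1.6})$. Lastly,
$nE=O(n^{5/3+3\kappa}(D')^{1/3})$, and this bound is the geometric mean of
$n^{2-\kappa}$ and $n^{7\kappa}(n^2D')^{2/3}$. By Lemma \ref{lem:certify} and
$\omega\ge2$, the node takes $O(n^{2-\kappa}+n^{7\kappa}(n^2D)^{\omega/3})$
time.
\qed
\end{proof}

The second application uses a large constant $t$ and groups of polylogarithmic
size. It yields samples short enough to be compared with a few word operations.

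\begin{lemma}\label{lem:short}
There is an absolute constant $\gamma_0\in(0,1/40)$ such that the following holds
for $D\le n^{\gamma_0}$ and $\epsilon\in[1/n,1)$. One can deterministically build
a data structure that, given $i,j$, returns a multiple of $1/D$ in $[0,1]$ that
is within $\epsilon$ of $\rel(x_i,x_j)$. Either of the following pairs of bounds
can be achieved:
\begin{enumerate}
\item[(a)] construction time $O(n^2/\log n)$ and query time
$O(1+\epsilon^{-2}/\sqrt{\log n})$;
\item[(b)] construction time $O(n^2\log^{c_0}n)$ and query time $O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t=2c_0+6$ and $\gamma_0=1/(40t)$. For (b), compute all the distances
$(D-\sum_u\chi_{iu}\chi_{ju})/2$ exactly by Fact \ref{fact:thin}.

For (a), let $k$ be the least power of two with
$k\ge t^2\epsilon^{-2}\sqrt{\log n}$. If $k\ge D$, it suffices to pack the points
into words. Otherwise, run $CERTIFY$ with $L=D/k$, $F=2$ and
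$g=\lfloor(\frac12\log^{c_0+3}n)^{1/2}\rfloor$. Condition (\ref{eq:cond}) holds,
since $(k\epsilon^2/t^2)^t\ge\log^{c_0+3}n$. Here, $w=D$,
$E=D^{2t}\le n^{0.05}\le m^{0.1}$ and $R=O(\log n)$. By Lemma \ref{lem:certify}
and Fact \ref{fact:thin}, the time is
$$O\big(n^{1.05}+(n/g)^2\log^{c_0+2}n\big)=O(n^2/\log n).$$
Pack the restriction of every point to every listed sample, in $O(nkR)$ time. A
query looks up the sample assigned to the groups of $i$ and $j$, and it returns
the relative distance of the two restrictions in $O(1+k/\log n)$ time.
\qed
\end{proof}

\section{Deterministic approximate all-pairs Hamming distances}

Sampling gives an additive error in the relative distance, which is too coarse
at a scale $T$ much smaller than $d$. We therefore first compress the points with
an expander, so that distance $T$ becomes a relative distance $\sigma$ that is
not too small. After the dimension has been reduced, parities amplify it further.

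We fix the parameters for a constant $\eta\in(0,1)$. Let $s=2c_0+3$ and
$\gamma=\gamma_0/s$. Let $c_1$ be the constant of Lemma \ref{lem:long} for
$\gamma$ and $\eta/2$, and put
$$\alpha=\min\{c_1,\gamma,\eta\}/8,\qquad c_2=\alpha^2/4.$$
Given a scale $T$ and a rational $\theta\in[n^{-c_2},1)$, let
$\vartheta=\theta/36$, and take $\Gamma,\Delta,M_0$ from Fact \ref{fact:guv}. Let
$M$ be the least power of two with $M\ge\max\{M_0,16\Delta T/\vartheta\}$, and let
$K$ be the largest power of two with $K\le n^\gamma$. Finally, put
$$\sigma=\Delta T/M,\qquad\lambda=\vartheta^{1/(s-1)}/16,\qquad
\Lambda=\lfloor\lambda/\sigma\rfloor,\qquad\epsilon=\vartheta\Lambda\sigma.$$
Since $\sigma\le\vartheta/16\le\lambda$, we have $\Lambda\ge1$ and
$\lambda/2\le\Lambda\sigma\le\lambda<1/4$.

\bigskip
\noindent{\bf procedure} $ESTIMATOR(T,\theta)$\par
\noindent{\em Input}: Points $x_1,\dots,x_n\in\{0,1\}^d$, where $d\le n^{1-\eta}$
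is a power of two, a scale $T$, and $\theta\in[n^{-c_2},1)$.\par
\noindent{\em Output}: A $(T,\theta)$-estimator.
\begin{enumerate}
\item Map each $x_i$ to $y_i\in\{0,1\}^M$. The $v$-th bit of $y_i$ is the sum
modulo $2$ of the bits $(x_i)_u$ over all $(u,\ell)$ with $\Gamma(u,\ell)=v$.
\item Apply Lemma \ref{lem:long}, with $\gamma$ and $\eta/2$, to $y_1,\dots,y_n$.
\item For each of the resulting sets $S$, perform the following steps.
\begin{enumerate}
\item Repeat each bit of $y_i|_S$ exactly $K/|S|$ times, and index the $K$ bits
by $GF(K)$. Fix distinct $\xi_1,\dots,\xi_\Lambda\in GF(K)$.
\item Form vectors $y_i^S$ with one bit for each of the $K^s$ polynomials $f$ of
degree less than $s$ over $GF(K)$. This bit is the parity of the bits with
indices $f(\xi_1),\dots,f(\xi_\Lambda)$.
\item Apply Lemma \ref{lem:short}, with accuracy $\epsilon$, to
$y_1^S,\dots,y_n^S$.
\end{enumerate}
\item Tabulate the output of Lemma \ref{lem:parity}(2), with accuracy
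$6\epsilon$, for all multiples $\nu$ of $K^{-s}$ in $[0,1]$.
\end{enumerate}

To answer a query $(i,j)$, we obtain a set $S$ from the structure of Step 2 and
then a value $\nu$ from the structure of Step 3(c) for $S$. We return the table
entry for $\nu$.

\begin{lemma}\label{lem:time}
$ESTIMATOR(T,\theta)$ is well defined. With variant (a) of
Lemma \ref{lem:short}, it takes $O(n^2/\log n+n^\eta(n^2d)^{\omega/3})$ time, and
a query takes $O(1+\theta^{-2-1/(c_0+1)}/\sqrt{\log n})$ time. With variant (b),
it takes $O(n^2\log^{c_0}n+n^\eta(n^2d)^{\omega/3})$ time, and a query takes
$O(1)$ time.
\end{lemma}
\begin{proof}
As $c_2(1+1/\alpha)\le\alpha/2$, we have $\Delta=o(n^\alpha)$. Consequently,
$$1/\sigma\le2\max\{\Delta T^\alpha,16/\vartheta\}\le n^{2\alpha},\qquad
M=\Delta T/\sigma\le dn^{3\alpha}\le n,$$
and
\begin{equation}\label{eq:acc}
\epsilon\ge\vartheta\sigma\ge n^{-3\alpha}\ge n^{-c_1}.
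\end{equation}
Also, $\Lambda\le1/\sigma\le K$ and $K^s\le n^{\gamma_0}$. So all steps can be
carried out.

Step 1 takes $O(n^{1+3\alpha}d)$ time, and $nd\le(n^2d)^{2/3}$. Step 2 takes
$O(n^{2-c_1}+n^{\eta/2+3\alpha}(n^2d)^{\omega/3})$ time, and $3\alpha\le\eta/2$.
Steps 3(a), 3(b) and 4 take $nK^s\Lambda\log^{O(1)}n=O(n^{1.1})$ time. Step 3(c)
is performed a constant number of times. The query times follow from
Lemma \ref{lem:short} and
$\epsilon^{-2}\le4(\vartheta\lambda)^{-2}=O(\theta^{-2-1/(c_0+1)})$.
\qed
\end{proof}

\begin{lemma}\label{lem:correct}
$ESTIMATOR(T,\theta)$ produces a $(T,\theta)$-estimator.
\end{lemma}
\begin{proof}
Let $h=h_{ij}\le T$, and let $Z$ be the set of coordinates where $x_i$ and $x_j$
differ. The $\Delta h$ pairs in $Z\times[\Delta]$ have at least
$(1-\vartheta)\Delta h$ distinct images under $\Gamma$. So at least
$(1-2\vartheta)\Delta h$ images are hit exactly once. The vectors $y_i,y_j$
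differ at each of these, and they agree outside $\Gamma(Z\times[\Delta])$. Hence,
$$(1-2\vartheta)\sigma h/T\le\rel(y_i,y_j)\le\sigma h/T.$$
Let $S$ be the set used by the query, and let $\mu=\rel(y_i|_S,y_j|_S)$. By
(\ref{eq:acc}), $S$ is $\vartheta\sigma$-accurate for $y_i,y_j$. Thus,
$\mu\le2\sigma$ and $|\mu-\sigma h/T|\le3\vartheta\sigma$. The bound on the
derivative of $\psi_\Lambda$ gives
$$|\psi_\Lambda(\mu)-\psi_\Lambda(\sigma h/T)|\le3\epsilon.$$
Step 3(a) preserves relative distances. For a random $f$ in Step 3(b), the
indices $f(\xi_1),\dots,f(\xi_\Lambda)$ are uniform and $s$-wise independent. By
Lemma \ref{lem:parity}(1),
$$|\rel(y_i^S,y_j^S)-\psi_\Lambda(\mu)|\le(4\lambda)^s
=4^{2-s}\lambda\vartheta\le2\epsilon.$$
The value $\nu$ is within $\epsilon$ of $\rel(y_i^S,y_j^S)$, and so within
$6\epsilon$ of $\psi_\Lambda(\sigma h/T)$. By Lemma \ref{lem:parity}(2), the
answer is within $36\epsilon T/(\Lambda\sigma)=\theta T$ of $h$.
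\qed
\end{proof}

\begin{theorem}\label{theo:det}
For every constant $\eta\in(0,1)$, there is a constant $c>0$ with the following
property. Given $n$ points in $\{0,1\}^d$, where $d\le n$, and
$\delta\in[n^{-c},\frac12)$, one can deterministically compute
$\delta$-approximations of all their pairwise Hamming distances in time
$$O\big(n^2\min\{\delta^{-2},\log^{c_0+1}n\}+n^\eta(n^2d)^{\omega/3}\big).$$
In particular, for fixed $\delta,\zeta>0$, the problem can be solved
deterministically in $O(n^2)$ time when $d\le n^{6/\omega-2-\zeta}$, and hence
when $d\le n^{2/3-\zeta}$.
\end{theorem}
\begin{proof}
If $d>n^{1-\eta}$, then the second term is at least
$n^{\omega+\eta(1-\omega/3)}$. This suffices to compute the exact distances by
Fact \ref{fact:square}.

Otherwise, pad $d$ to a power of two, which is at most $n^{1-\eta/2}$. Use the
parameters of this section with $\eta/2$ in place of $\eta$, and let $c=c_2/2$.
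Run $ESTIMATOR(T,\delta/16)$ for each of the $O(\log n)$ scales, and apply
Lemma \ref{lem:search} with $p=n$. The result is correct by
Lemma \ref{lem:correct}, and there are $O(n^2)$ queries. By Lemma \ref{lem:time},
the terms involving $\omega$ add up to $O(n^\eta(n^2d)^{\omega/3})$.

If $\delta^{-2}\le\log^{c_0+1}n$, use variant (a). The remaining construction
time is $O(n^2)$ in total. Since $\delta^{-1/(c_0+1)}\le\sqrt{\log n}$, a query
takes $O(\delta^{-2})$ time. If $\delta^{-2}>\log^{c_0+1}n$, use variant (b). The
remaining construction time and the queries then take $O(n^2\log^{c_0+1}n)$ time.

For the last claim, take $\eta=\zeta/2$. Then
$n^\eta(n^2d)^{\omega/3}\le n^{2+\zeta/2-\zeta\omega/3}\le n^2$. Finally,
$\omega\le9/4$ gives $6/\omega-2\ge2/3$.
\qed
\end{proof}

In the matrix setting of \cite{KLP25}, we obtain the following.

\begin{corollary}\label{cor:matrix}
For every constant $\zeta>0$, there is a constant $c>0$ with the following
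property. Let $A$ be a $p\times q$ and $B$ a $q\times r$ 0-1 matrix, and let
$n=\min\{p,r\}$. If $q\le n^{2/3-\zeta}$ and $\delta\in[n^{-c},\frac12)$, then
$\delta$-approximations of the Hamming distances between all rows of $A$ and all
columns of $B$ can be computed deterministically in time
$O(pr\min\{\delta^{-2},\log^{c_0+1}n\})$.
\end{corollary}
\begin{proof}
Cover the rows of $A$ and the columns of $B$ by batches of size $n$. There are
$O(pr/n^2)$ pairs consisting of a row batch and a column batch. Apply
Theorem \ref{theo:det}, with $\eta=\zeta/2$, to the $2n$ points of each pair.
\qed
\end{proof}

\section{Approximate 0-1 matrix multiplication and other consequences}

The reduction in \cite{KLP25} turns approximate distances into an approximate
product. With our algorithms, it gives the error guarantee of Theorem 5 in that
paper in less time.

\begin{theorem}\label{theo:mm}
Let $A$ be a $p\times q$ and $B$ a $q\times r$ 0-1 matrix, and let
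$\epsilon\in(0,\frac12)$. Let $h_{ij}$ be the Hamming distance between the $i$-th
row of $A$ and the $j$-th column of $B$. A matrix $C$ with
$$|C_{ij}-(AB)_{ij}|\le\epsilon\min\{h_{ij},q-h_{ij}\}\quad\mbox{for all }i,j$$
can be computed w.h.p. in $O((pq+qr+pr)/\epsilon^2)$ time. If $q$ and
$\delta=\epsilon/2$ satisfy the assumptions of Corollary \ref{cor:matrix}, then it
can be computed deterministically in the time stated there.
\end{theorem}
\begin{proof}
Let $a_i$ and $b_j$ count the ones in the $i$-th row of $A$ and in the $j$-th
column of $B$. Then $(AB)_{ij}=(a_i+b_j-h_{ij})/2$. With $\delta=\epsilon/2$,
compute $\delta$-approximations $W_{ij}$ of $h_{ij}$. After complementing $B$,
compute also $\delta$-approximations $W'_{ij}$ of $q-h_{ij}$. To get $C_{ij}$,
replace $h_{ij}$ in the formula by $W_{ij}$ if $W_{ij}\le W'_{ij}$, and by
$q-W'_{ij}$ otherwise.

In the first case, the error is at most $\delta h_{ij}/2$, and
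$h_{ij}\le(1+\delta)^2(q-h_{ij})$. Since $\delta(1+\delta)^2/2\le\epsilon$, the
claimed bound holds. The second case is symmetric. The time bounds come from
Theorem \ref{theo:rand} and Corollary \ref{cor:matrix}.
\qed
\end{proof}

The deterministic algorithm extends to large alphabets by encoding the symbols
with a nearly equidistant code, an idea of Karloff \cite{K93}. As in
\cite{KLP25}, approximate distances also give an approximate minimum spanning
tree.

\begin{corollary}
Fix $\delta,\zeta>0$, and let $\Sigma=[n^{O(1)}]$. For $n$ points in $\Sigma^d$
with $d\le n^{2/3-\zeta}$, one can deterministically compute
$\delta$-approximations of all pairwise Hamming distances in $O(n^2)$ time. In the
same time, one can find a spanning tree whose cost is at most $(1+\delta)^2$ times
the minimum.
\end{corollary}
\begin{proof}
By \cite{AGHP92}, there is an explicit binary code for $\Sigma$ of length
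$\ell=O((\log n/\delta)^2)$ in which distinct codewords have distance between
$(1-\delta/4)\ell/2$ and $(1+\delta/4)\ell/2$. Encode every symbol, which takes
$nd\log^{O(1)}n$ time. The new dimension is at most $n^{2/3-\zeta/2}$ for large
$n$. Apply Theorem \ref{theo:det} with $\delta/4$, and multiply the results by
$2/\ell$. This gives $\delta$-approximations, because $(1+\delta/4)^2\le1+\delta$
and $(1-\delta/4)/(1+\delta/4)\ge1/(1+\delta)$.

Prim's algorithm finds a minimum spanning tree for the estimates in $O(n^2)$ time.
The estimates distort the cost of every tree by a factor of at most $1+\delta$ in
either direction, which proves the last claim.
\qed
\end{proof}

\section{Final remarks}

Let $\omega(1,a,1)$ be the exponent of multiplying an $n\times n^a$ matrix by an
$n^a\times n$ one. The standard symmetrization argument gives
$\omega(1,a,1)\ge\max\{2,(2+a)\omega/3\}$. For $a\le1$ and fixed $\delta$,
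Theorem \ref{theo:det} attains the right-hand side up to an arbitrarily small
constant. So further progress on rectangular products cannot give the exact method
a smaller exponent than ours in this range.

Our saving comes from turning a thin product into a square one, and it vanishes at
$d=n$. We leave open whether a deterministic algorithm can approximate all distances
between $n$ points in $\{0,1\}^n$ within $1+\delta$ in $n^{2+o(1)}$ time. We also do
not know whether the factor $\delta^{-2}$ in Theorem \ref{theo:rand} can be removed
when $1/\delta$ is a small power of $n$.

\end{document}
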